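# THE LEAST NUMBER OF VARIABLES IN SEPARATED DUAL PROBLEMS OF MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Boţ and Wanka attached the conjugate duals $(D_1)$ and $(D_\alpha)$ to a convex problem with $m\ge2$ objectives in $n$ variables. In both, the feasible set is independent of the primal objectives, and the $j$-th dual objective involves only the $j$-th of them. We ask how many real variables such a dual needs in order to give weak and strong duality under Slater's condition. The constraints and the dual are required to be semialgebraic (or definable in an o-minimal structure), and the dual objectives to be upper semicontinuous on linear functions. Variables with finitely many values are not counted.

The answer is $N$ or $N-1$, where $N=d(n+1)-d(d-1)/2$ and $d=\min\{m-1,n\}$. Thus $n(n+3)/2$ real variables suffice for any number of objectives, whereas $(D_1)$ has more than $mn$. The answer is exactly $n+1$ for two objectives and $2n$ for three. If integer variables are not counted either, it is exactly $\max_{1\le r\le d}r(n+1-r)$.

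Keywords: Multiobjective convex optimization; Weak and strong duality; Lower bounds; O-minimal structures

Mathematics Subject Classification 2020: 49N15, 90C29, 03C64

## 1 Introduction

This paper concerns the size of dual problems in multiobjective optimization. Boţ and Wanka constructed in [1] several duals of a problem with $m$ objectives, $n$ variables and $k$ constraints. Two of them, $(D_1)$ and the family $(D_\alpha)$, which contains the dual from [2], keep the objectives apart: each component of the dual objective is computed from a single primal objective. Jahn's dual [3], in contrast, requires the minimization of a function involving all the objectives.

The problem $(D_\alpha)$ has $mn+mk+2m$ variables and $(D_1)$ has $mn+k+2m$. By the main results of [1], no maximal value is lost in passing from the first to the second. Our aim is to find out how far this reduction can go. The later comparisons of vector duals known to us (cf. [4], [5], [6]) deal with image sets and give no lower bounds on the number of variables.

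The closest earlier work belongs to mathematical economics. Mount and Reiter [7], Hurwicz [8] and, for public goods, Sato [9] bounded the dimension of the messages that verify the efficiency of an allocation. Segal [10] described such messages by budget sets, an idea which also underlies our section 2. The classical exchange argument of this literature is used in section 4. It accounts for $d(n+1-d)$ of the $N$ variables, so only for $n$ of them when $m>n$. The remaining ones are needed because a tame formula has to cope with arbitrarily degenerate problems, and proving this is our main task.

Sections 2 and 3 contain the new duals and their weak and strong duality theorems. Section 4 treats duals built from Fenchel conjugates and duals with integer variables. After two auxiliary results in section 5, we prove the main lower bound in section 6. All lower bounds use only linear objectives.

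Let $m\ge2$ and $n\ge1$. The primal problem is

$$(P)\quad \underset{x\in\mathcal A}{\text{v-min}}\ f(x),\qquad \mathcal A=\{x\in\mathbb R^n: g(x)\in-K\},$$

where $f=(f_1,\dots,f_m)^T$ has proper components, $g:\mathbb R^n\to\mathbb R^k$, and $K$ is a closed convex cone with dual cone $K^*$. Vectors in $\mathbb R^m$ are compared componentwise. Proper efficiency is meant in the sense of Geoffrion [11]; in particular, a minimizer over $\mathcal A$ of a sum of the $f_j$ with positive weights is properly efficient.

Throughout, $g$ and $K$ are fixed and satisfy

$$(A_g)\ \big|\ \ g \text{ is convex relative to } K,\text{ and } g(x')\in-\operatorname{int}K \text{ for some } x'.$$

Then $\operatorname{int}\mathcal A\ne\emptyset$. Indeed, unless $K=\mathbb R^k$, the function $\max\{q^Tg(x):q\in K^*,\|q\|=1\}$ is finite, convex and negative at $x'$. We call $f$ *regular* if

$$(A_f)\ \big|\ \ \text{the } f_j \text{ are convex, and } g(x')\in-\operatorname{int}K\text{ for some } x'\in\textstyle\bigcap_j\operatorname{ri}(\operatorname{dom}f_j).$$

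Together these are the three assumptions made in [1].

DEFINITION 1.1 A *separated dual* is a problem

$$(D)\quad \underset{w\in\mathcal B}{\text{v-max}}\ h(w,f),\qquad h(w,f)=\big(h_1(w,f_1),\dots,h_m(w,f_m)\big)^T.$$

The set $\mathcal B$ and the maps $h_j$, with values in $\overline{\mathbb R}$, may depend on $g$ and $K$, but they are chosen before $f$. The dual is *valid* if for every regular $f$:

(a) whenever $x\in\mathcal A$, $w\in\mathcal B$ and $f(x)\le h(w,f)$, we have $f(x)=h(w,f)$ (weak duality);

(b) for each properly efficient $\bar x$ there is $w\in\mathcal B$ with $h(w,f)=f(\bar x)$ (strong duality).

By (a), the point $w$ in (b) is efficient for $(D)$.

Some restriction is needed to prevent the encoding of several real numbers by one. We fix an o-minimal expansion of the real field and use "definable", with parameters, in its sense. The reader may take this word to mean "semialgebraic". We use cell decomposition, definable choice, generic differentiability and the formula for the dimension of fibres, all of which are in [12].

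DEFINITION 1.2 A separated dual is *tame* if $\mathcal B$ and the functions $(w,p)\mapsto h_j(w,p^T\cdot)$ are definable, and these functions are upper semicontinuous in $p\in\mathbb R^n$. Its *size* is $\dim\mathcal B$. The dual is *countably tame* if $\mathcal B$ is a countable union of sets $\mathcal B^i$ on each of which it is tame. Its size is then $\sup_i\dim\mathcal B^i$.

If $g$ and $K$ are definable, then $(D_1)$ is valid and tame. We write

$$d=\min\{m-1,n\},\qquad N=d(n+1)-\frac{d(d-1)}2,\qquad N_0=\max_{1\le r\le d}r(n+1-r).$$

## 2 Price systems and the duals generated by them

Let $D_{FL}$ be the image set of the Fenchel–Lagrange dual of [1]. It consists of those $y\in\mathbb R^m$ for which there are $\lambda\in\operatorname{int}\mathbb R^m_+$, $q\in K^*$ and $p_1,\dots,p_m\in\mathbb R^n$ with

$$\lambda^Ty\le-\sum_j\lambda_jf_j^*(p_j)-(q^Tg)^*\Big(-\sum_j\lambda_jp_j\Big).\tag{2.1}$$

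For regular $f$ we use two facts from [1]. First, $y\in D_{FL}$ whenever $\lambda^Ty\le\inf_{\mathcal A}\lambda^Tf$ for some $\lambda\in\operatorname{int}\mathbb R^m_+$ (Theorem 2.1 there). Second, $f(\bar x)\in D_{FL}$ for every properly efficient $\bar x$ (Theorem 4.2 there).

Call an affine map $a:\mathbb R^n\to\mathbb R^m$ *balanced* if $\lambda^Ta\equiv0$ for some $\lambda\in\operatorname{int}\mathbb R^m_+$. Its *rank* is that of its $m\times(n+1)$ coefficient matrix. A balanced map has rank at most $\min\{m-1,n+1\}$, and rank at most $d$ if it has a zero.

LEMMA 2.1 *For each $y\in D_{FL}$ there are a balanced map $a$ and $q\in K^*$ such that $y_j+a_j\le f_j+q^Tg$ on $\mathbb R^n$ for all $j$. In particular $y+a\le f$ on $\mathcal A$. If $y=f(\bar x)$ with $\bar x\in\mathcal A$, then $a(\bar x)=0$.*

Proof Scale $(\lambda,q)$ in (2.1) so that $\sum_j\lambda_j=1$, and put $u=\sum_j\lambda_jp_j$. All conjugate values in (2.1) are finite. By Young's inequality,

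$$b_j(x):=(p_j-u)^Tx-f_j^*(p_j)-(q^Tg)^*(-u)-y_j\le f_j(x)+q^Tg(x)-y_j.$$

By (2.1), $\lambda^Tb$ is a constant $c\ge0$. Take $a_j=b_j-c$. If $y=f(\bar x)$, then $a(\bar x)\le0$ and $\lambda^Ta(\bar x)=0$, so $a(\bar x)=0$. $\square$

A *price system* is a map $\rho:\mathbb R^n\to\mathbb R^m$ for which $\rho(x)\le0$ implies $\rho(x)=0$. A family $(\rho^w)_{w\in\mathcal B}$ of price systems generates the separated dual with objectives

$$h_j(w,f_j)=\inf_{x\in\mathcal A}\,[f_j(x)-\rho^w_j(x)].\tag{2.2}$$

This dual is tame if $\mathcal A$ and the family are definable, since an infimum of affine functions of $p$ is upper semicontinuous. We call the family *complete* if for every balanced map $a$ having a zero there is $w$ with $\rho^w\le a$ on $\mathbb R^n$.

THEOREM 2.2 (weak duality) *If each $\operatorname{dom}f_j$ meets $\mathcal A$, then weak duality holds for (2.2).*

Proof Let $x\in\mathcal A$ and $f(x)\le h(w,f)$. No $h_j$ equals $+\infty$, so $f(x)\in\mathbb R^m$. From $f(x)\le h(w,f)\le f(x)-\rho^w(x)$ we get $\rho^w(x)\le0$. Hence $\rho^w(x)=0$ and $h(w,f)=f(x)$. $\square$

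THEOREM 2.3 (strong duality) *The dual generated by a complete family of price systems is valid.*

Proof Let $f$ be regular and $\bar x$ properly efficient. Apply Lemma 2.1 to $y=f(\bar x)$ and choose $\rho^w\le a$. Then $h(w,f)\ge f(\bar x)$, and Theorem 2.2 gives equality. $\square$

Remark 2.1 The set $\mathcal A$ can be removed from (2.2) at the cost of $k$ more variables. Add a variable $q\in K^*$ and take $h_j=\inf_{\mathbb R^n}[f_j+q^Tg-\rho_j^w]$. Both proofs remain correct.

## 3 The multiobjective duals $(D^r_{QR})$, $(D_\triangle)$ and $(D_{\mathbb Q})$

For $\theta>0$ put $\gamma_\theta(s)=\min\{s,\theta^{-2}s\}$. This function is increasing and concave, it preserves signs, and

$$\gamma_\theta(s)\le cs\quad\text{for all } s\in\mathbb R\text{ and } 1\le c\le\theta^{-2}.\tag{3.1}$$

The first construction rests on the QR factorization of a balanced map. The orthogonal factor ranges over a compact set, and it turns out that a finite net can replace this set without any loss in the duality theorems.

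Let $1\le r\le\min\{m-1,n+1\}$. Consider the $m\times r$ matrices whose columns are orthonormal and have coordinate sum zero. Let $\mathcal Q_r$ be a finite $1/m$-net of this set in the operator norm. Let $\mathcal R_r$ be the space of $r\times(n+1)$ matrices vanishing below the diagonal, and write $\hat x=(x^T,1)^T$. The dual $(D^r_{QR})$ is given by (2.2) with $\mathcal B=\mathcal Q_r\times\mathcal R_r$ and

$$\rho_j^{Q,R}(x)=\gamma_{\|R\|}\Big((QR\hat x)_j-\frac1m\|R\hat x\|\Big)\quad(R\neq0),\qquad \rho^{Q,0}=0.$$

Its feasible set has dimension $r(n+1)-r(r-1)/2$. The functions $\rho_j^{Q,R}$ are concave, so (2.2) is a convex minimization problem when $f_j$ is convex.

PROPOSITION 3.1 *Each $\rho^{Q,R}$ is a price system. For each balanced map $a$ of rank at most $r$ there is $(Q,R)$ with $\rho^{Q,R}\le a$. Consequently $(D^d_{QR})$, whose feasible set has dimension $N$, is valid.*

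Proof If $R\hat x=0$, then $\rho^{Q,R}(x)=0$. Otherwise $\xi=QR\hat x$ has coordinate sum zero and norm $\|R\hat x\|$. With $\mu=\max_j\xi_j>0$,

$$\|\xi\|^2<\sum_j(\mu-\xi_j)^2\le\Big(\sum_j(\mu-\xi_j)\Big)^2=m^2\mu^2.$$

So some component of $\rho^{Q,R}(x)$ is positive.

For $a=0$ take $R=0$. Let now $a\ne0$ be balanced with weights $\lambda$ and of rank at most $r$. The columns of the coefficient matrix of $(\lambda_ja_j)_j$ lie in an $r$-dimensional space of vectors with coordinate sum zero. The QR factorization in this space gives

$$(\lambda_ja_j(x))_j=Q_0R_0\hat x,$$

where $0\ne R_0\in\mathcal R_r$ and $Q_0$ has orthonormal columns with sum zero. Choose $Q\in\mathcal Q_r$ with $\|Q-Q_0\|\le1/m$, and put $R=\theta R_0$ with $\theta>0$. Then

$$(QR\hat x)_j-\tfrac1m\|R\hat x\|\le\theta\lambda_ja_j(x).$$

For small $\theta$, all the numbers $1/(\theta\lambda_j)$ lie in $[1,\|R\|^{-2}]$. Hence $\rho^{Q,R}\le a$ by (3.1). The last assertion follows from Theorem 2.3. $\square$

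By [1, Theorems 5.3 and 5.4], $\operatorname{vmax}D_{FL}$ is the common set of finite maximal values of $(D_1)$ and $(D_\alpha)$. The next theorem shows that it is recovered with $N$ real variables if $m\le n+1$, and with $N+1$ otherwise.

THEOREM 3.2 *Let $f$ be regular and $r=\min\{m-1,n+1\}$. Let $S$ be the set of objective values of $(D^r_{QR})$ that lie in $\mathbb R^m$. Then $\operatorname{vmax}S=\operatorname{vmax}D_{FL}$.*

Proof It suffices to prove $S\subseteq D_{FL}\subseteq S-\mathbb R^m_+$. The second inclusion follows from Lemma 2.1 and Proposition 3.1.

Let $y\in S$ be the value at $(Q,R)$, and write $\rho=\rho^{Q,R}$. Each $\rho_j$ is a continuous positively homogeneous function of $R\hat x$, and $\max_j\rho_j>0$ where $R\hat x\ne0$. So $\max_j\rho_j+\varepsilon\sum_i\rho_i\ge0$ for some $\varepsilon>0$. Since $f-y\ge\rho$ on $\mathcal A$, the convex functions

$$f_j-y_j+\varepsilon\sum_i(f_i-y_i),\qquad j=1,\dots,m,$$

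are never all negative on $\mathcal A\cap\bigcap_i\operatorname{dom}f_i$. By the convex theorem of the alternative [13, Theorem 21.1], a convex combination of them is nonnegative there. Thus $\lambda^Ty\le\inf_{\mathcal A}\lambda^Tf$ with all $\lambda_j\ge\varepsilon$, and $y\in D_{FL}$. $\square$

For three objectives one variable can be saved.

PROPOSITION 3.3 *For $m=3$ and $n\ge2$ there is a complete semialgebraic family of price systems of dimension $2n=N-1$.*

Proof Consider the pairs of affine functions $\ell_1,\ell_2$ whose gradients have a common length $\theta>0$ and form an angle of $\pi/4$, $\pi/2$ or $3\pi/4$. They form a set of dimension $2n$. To each pair attach

$$\rho=\big(\gamma_\theta(\ell_1),\ \gamma_\theta(-\ell_1)+\gamma_\theta(\ell_2),\ \gamma_\theta(-\ell_1)+\gamma_\theta(-\ell_2)\big)^T$$

and the maps obtained by permuting its components. Some component is positive unless $\ell_1=\ell_2=0$, so these are price systems. Add the family of $(D^1_{QR})$, which has dimension $n+1$ and covers the balanced maps of rank at most one.

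It remains to treat a balanced map $a_j(x)=p_j^T(x-\bar x)$ of rank two. The angles between $p_1,p_2,p_3$ add up to $2\pi$, so we may assume that the angle between $p_2$ and $p_3$ is at most $2\pi/3$. Put $u_1=p_1/\|p_1\|$ and measure angles in the plane of the $p_j$ from $-u_1$. Then $p_2$ and $p_3$ lie at angles $\beta_2$ and $-\beta_3$, with $\beta_2,\beta_3>0$ and $\beta_2+\beta_3\le2\pi/3$.

The interval $(\beta_2,\pi-\beta_3)$ therefore contains one of $\pi/4,\pi/2,3\pi/4$. Let $u_2$ be the unit vector at this angle. Then

$$p_1=c_1u_1,\qquad p_2=-c_2u_1+c_3u_2,\qquad p_3=-c_4u_1-c_5u_2$$

with all $c_i>0$. Take $\ell_i=\theta u_i^T(x-\bar x)$, with $\theta$ so small that all $c_i/\theta$ lie in $[1,\theta^{-2}]$. Now (3.1) gives $\rho\le a$. $\square$

We denote the resulting dual by $(D_\triangle)$. The last dual, $(D_{\mathbb Q})$, uses rational parameters.

PROPOSITION 3.4 *There is a complete family of price systems which is a countable union of semialgebraic families of dimension at most $N_0$.*

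Proof Choose $1\le r\le d$, a set $J$ of $r$ coordinates, a rational $m\times r$ matrix $V$ and a rational $\varepsilon>0$, such that $\max_j(Vz)_j>\varepsilon\|z\|$ for $z\ne0$. For each of these countably many choices take the price systems

$$\rho_j(x)=(V\ell(x))_j-\varepsilon\|\ell(x)\|,\qquad \ell(x)=x_J-Wx_{J^c}-c.$$

Their parameters $(W,c)$ range over a space of dimension $r(n+1-r)$. Add $\rho=0$.

Let $a\ne0$ be balanced and have a zero. Its zero set is an affine subspace of codimension $r\le d$, so $a=V_0\ell$ with $\ell$ as above and $V_0$ injective. Since $\lambda^TV_0=0$, there is $\beta>0$ with $\max_j(V_0z)_j\ge\beta\|z\|$. Any rational $\varepsilon\in(0,\beta/2)$ and rational $V$ with $\|V-V_0\|\le\varepsilon$ form an allowed choice, and they give $\rho\le a$. $\square$

## 4 Linear test problems and two lower bounds

From now on $(D)$ is an arbitrary valid separated dual. We say that $w\in\mathcal B$ *accepts* the affine map with components $a_j(x)=p_j^Tx-y_j$ if $y_j\le h_j(w,p_j^T\cdot)$ for all $j$.

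LEMMA 4.1

*(a) Every balanced map with a zero in $\mathcal A$ is accepted by some $w$.*

*(b) Let $w$ accept $a^1,\dots,a^m$, and put $a=(a^1_1,\dots,a^m_m)^T$. If $x\in\mathcal A$ and $a(x)\le0$, then $a(x)=0$.*

*(c) If $w$ accepts $a$ and a balanced map $a'$, then every zero of $a$ in $\mathcal A$ is a zero of $a'$.*

Proof Write $a=f-y$ with $f$ linear, hence regular.

(a) Since $\lambda^Tf\equiv0$, the zero $\bar x$ is properly efficient, and $f(\bar x)=y$. Apply strong duality.

(b) Acceptance is defined componentwise, so $w$ accepts $a$. Thus $f(x)\le y\le h(w,f)$, and weak duality gives $f(x)=y$.

(c) Let $x\in\mathcal A$ and $a(x)=0$. Replacing the $j$-th component of $a$ by $a'_j$ and using (b), we find $a'_j(x)\ge0$. This holds for every $j$, and $a'$ is balanced, so $a'(x)=0$. $\square$

We first show that duals of the form used in $(D_1)$ cannot do with $(m-1)n$ variables.

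THEOREM 4.2 *Suppose that $h_j(w,f_j)=-f_j^*(P_j(w))+\psi_j(w)$ with definable maps $P_j:\mathcal B\to\mathbb R^n$ and $\psi_j:\mathcal B\to\mathbb R\cup\{-\infty\}$. Then $\dim\mathcal B\ge d(m+n+1-d)$.*

Proof The $m\times n$ matrices of rank $d$ form a manifold of dimension $d(m+n-d)$. Those $V$ whose left kernel meets $\operatorname{int}\mathbb R^m_+$ form a nonempty open subset of it. As $\bar x$ runs through a ball in $\mathcal A$, the pairs $(V,V\bar x)$ form a semialgebraic set of dimension $d(m+n-d)+d$.

For $f(x)=Vx$, strong duality gives $w$ with $h(w,f)=V\bar x$. Finiteness of the conjugates forces the $P_j(w)$ to be the rows of $V$, and then $\psi(w)=V\bar x$. So all these pairs lie in the image of $(P,\psi)$. $\square$

We now describe the test problems for general duals. Fix $1\le r\le d$ and a linear isomorphism $\Phi$ from $\mathbb R^r$ onto

$$X=\Big\{\xi\in\mathbb R^{r+1}:\sum_j\xi_j=0\Big\}.$$

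Let $\Gamma$ be the group of upper triangular $r\times r$ matrices with positive diagonal. Split $x=(x',x'')\in\mathbb R^r\times\mathbb R^{n-r}$, and for $\sigma=(W,c)$ put $\ell_\sigma(x)=x'-Wx''-c$. Fix an open ball $\Sigma\subseteq\mathbb R^{r(n+1-r)}$ such that $\ell_\sigma$ has a zero in $\operatorname{int}\mathcal A$ for all $\sigma\in\Sigma$. Define the balanced maps

$$a^{\sigma,G}(x)=(\Phi G\ell_\sigma(x),0,\dots,0)\in\mathbb R^m,\qquad\sigma\in\Sigma,\ G\in\Gamma.$$

Let $\mathcal B_\sigma$ be the set of those $w$ which accept $a^{\sigma,G}$ for some $G$.

LEMMA 4.3 *The sets $\mathcal B_\sigma$, $\sigma\in\Sigma$, are nonempty and pairwise disjoint.*

Proof They are nonempty by Lemma 4.1(a). If $\mathcal B_\sigma$ meets $\mathcal B_{\sigma'}$, then $\ell_\sigma$ and $\ell_{\sigma'}$ have the same zeros in $\mathcal A$, by Lemma 4.1(c). Their zero sets are affine subspaces meeting $\operatorname{int}\mathcal A$. So they coincide, and $\sigma=\sigma'$. $\square$

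THEOREM 4.4 *Every valid countably tame separated dual has size at least $N_0$. If $\mathcal A$ is definable, this bound is attained.*

Proof The definable sets $\Sigma_i=\{\sigma:\mathcal B_\sigma\cap\mathcal B^i\ne\emptyset\}$ cover $\Sigma$. One of them has positive measure, hence dimension $r(n+1-r)$. By Lemma 4.3 it is a definable image of a subset of $\mathcal B^i$. As $r\le d$ was arbitrary, the size is at least $N_0$. The dual $(D_{\mathbb Q})$ attains the bound. $\square$

## 5 Two properties of triangular matrices

In the rest of the paper $r=d$ and $I=\{1,\dots,d+1\}$. For $C\subseteq I$ let $X_C$ consist of the vectors in $X$ supported in $C$. A *partition subspace* is a sum of spaces $X_C$ over pairwise disjoint sets $C$.

We fix a flag $X=E^0\supset E^1\supset\dots\supset E^d=\{0\}$, with $E^i$ of codimension $i$, such that

(F1) $X=F\oplus E^{\dim F}$ for every partition subspace $F$;

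(F2) if $d\ge2$, every nonzero vector in $E^2$ has at least two negative coordinates.

Such a flag exists. Condition (F1) holds for a dense set of flags, and (F2) is an open condition by compactness of the unit sphere. Moreover, (F2) holds for $E^2=\{\xi\in X:\sum_j j\xi_j=\sum_j j^2\xi_j=0\}$. Indeed, if $\xi$ lies in this space and $\xi_j\ge0$ for all $j\neq i$, then $\sum_j(j-i)^2\xi_j=0$ forces $\xi=0$.

The merging of blocks in the next proof is in the spirit of Klee's recursive description of S-matrices [14].

PROPOSITION 5.1 *Let the linear map $T:X\to X$ leave each $E^i$ invariant. Assume that*

$$\text{for each }\xi\in X\text{ there is } j\in I\text{ with }(\exp(sT)\xi)_j\ge0\text{ for all } s\in\mathbb R.\tag{5.1}$$

*Then $T$ is diagonalizable and has at most two distinct eigenvalues.*

Proof Let $\tau_i\in\mathbb R$ be the eigenvalue of $T$ on $E^{i-1}/E^i$. The closed convex cones

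$$Z_j=\{\xi\in X:(\exp(sT)\xi)_j\ge0\text{ for all } s\}$$

are invariant under $\exp T$. They cover $X$, and $\xi_j\ge0$ on $Z_j$.

*Step 1. If $\emptyset\ne A\subsetneq I$ and $X_A$ is $T$-invariant, there is $\eta^A\in X\setminus X_A$ which is nonnegative outside $A$ and is an eigenvector of $T$ modulo $X_A$.*

Put $J=I\setminus A$ and consider the simplex with vertices $(d+1)e_j-(1,\dots,1)^T$, $j\in J$. On the face indexed by $J'\subseteq J$, all coordinates outside $J'$ equal $-1$. So this face is covered by the $Z_j$ with $j\in J'$. By the Knaster–Kuratowski–Mazurkiewicz lemma, $Z=\bigcap_{j\in J}Z_j$ contains a point of the simplex. The coordinates of this point in $A$ equal $-1$, so it is not in $X_A$.

The cone $Z$ contains $X_A$. Its image in $X/X_A\cong\mathbb R^J$ is therefore a nonzero closed convex subcone of $\mathbb R^J_+$. It is invariant under $\exp\bar T$, where $\bar T$ is the induced map. By Brouwer's theorem it contains an eigenvector of $\exp\bar T$. Since $\bar T$ has real spectrum, it is a polynomial in $\exp\bar T$, and the claim follows.

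*Step 2. Let $I$ be partitioned into at least two blocks $A$ with invariant spaces $X_A$. Then there is a union $C$ of at least two blocks such that $X_C$ is invariant and $T$ is scalar on $X_C/\bigoplus_{A\subseteq C}X_A$.*

Draw an arc from $A$ to $A'\ne A$ if $\eta^A$ does not vanish on $A'$. Every block has an outgoing arc. Hence a strong component with no arcs leaving it has at least two blocks. Let $C$ be their union. For the blocks $A\subseteq C$ we have $\eta^A\in X_C$.

The vectors of block sums of these $\eta^A$ are the columns of an irreducible matrix with nonnegative off-diagonal entries and zero column sums. By the Perron–Frobenius theorem its kernel is spanned by a positive vector. So the $\eta^A$ span the quotient, and $X_C$ is invariant. In the quotient they satisfy, up to a factor, a single linear relation, and all its coefficients are nonzero. Applying $T$ to this relation shows that their eigenvalues agree.

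*Step 3.* Start from the partition into singletons and merge blocks by Step 2 until only $I$ is left. Call every block that occurs a *cluster*, and call the blocks merged into $C$ its *children*.

For each cluster $C$, the space $X_C$ has a complete flag of invariant partition subspaces. To obtain one inductively, run through the flags of the children in turn, and then join the children one at a time. The spaces obtained by joining are invariant because $T$ is scalar on the quotient in Step 2.

Let $(F_i)$ be such a flag for $C=I$. By (F1), $F_i=F_{i-1}\oplus(F_i\cap E^{i-1})$. So $X$ is a sum of invariant lines, and $T$ is diagonalizable. Also by (F1), an invariant partition subspace $F$ of dimension $i$ maps isomorphically onto $X/E^i$. Therefore

$$T|_F\ \text{ has the eigenvalues }\tau_1,\dots,\tau_i,\text{ counted with multiplicity}.\tag{5.2}$$

Let $A,A'$ be disjoint clusters, neither of them a singleton. Take an invariant partition line $L\subseteq X_{A'}$; its eigenvalue is $\tau_1$. Compare (5.2) for $F$ and for $F\oplus L$, where $F$ runs through the flag of $X_A$. This gives $\tau_{i+1}=\tau_1$ for all $i\le\dim X_A$. By symmetry,

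$$T=\tau_1\,\mathrm{Id}\quad\text{on } X_A\oplus X_{A'}.\tag{5.3}$$

*Step 4.* Suppose that $T$ has at least three distinct eigenvalues, and take a minimal cluster $C$ such that this is true on $X_C$. On the sum of the spaces of its children, $T$ has at least two eigenvalues. By (5.3), exactly one child $A$ is not a singleton. By minimality, $T$ has exactly two eigenvalues on $X_A$, and it acts on $X_C/X_A$ by a third one, $\vartheta$. Since $\dim X_A\ge2$, (5.2) shows that $\vartheta\ne\tau_1,\tau_2$. So every eigenvector for $\vartheta$ lies in $E^2$.

Take $i\in C\setminus A$. The space $X_{A\cup\{i\}}$ is invariant and equals $X_A\oplus\mathbb R\eta$, where $T\eta=\vartheta\eta$ and $\eta_i=-1$. By (F2), $\eta_j<0$ for some $j\in A$.

Write $z=\sum_\tau z^\tau$ for the decomposition of $z\in X$ along the eigenspaces. As $e_j-e_i-\eta\in X_A$, we have $(e_j-e_i)^\vartheta=\eta$. Choose $z\in X$ with all coordinates except the $j$-th negative, and so close to $e_j-e_i$ that $z_j^\vartheta<0$. Then each coordinate is negative in at least one of the vectors $z^\tau$.

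For $\kappa>0$ put $\xi=\sum_\tau\exp(-\kappa\tau^2)z^\tau$. For every eigenvalue $\tau'$,

$$\exp(-\kappa\tau'^2)\exp(2\kappa\tau'T)\,\xi=\sum_\tau\exp\big(-\kappa(\tau-\tau')^2\big)z^\tau\longrightarrow z^{\tau'}\qquad(\kappa\to\infty).$$

So for large $\kappa$ the vector $\xi$ violates (5.1). $\square$

Put $M=d(d+1)/2$ and regard $\Gamma$ as an open subset of $\mathbb R^M$. The second property is that a definable set of lower dimension misses some translate of any compact set.

LEMMA 5.2 *Let $Y\subseteq\Gamma\times(0,\infty)$ be definable with $\dim Y\le M$, and let $\mathcal K\subseteq\Gamma$ be compact. Then there are $G\in\Gamma$ and $t_0>0$ such that $\mathcal KG\times(0,t_0]$ misses $Y$.*

Proof We first claim the following. Let $c,\Lambda>1$, and let $Y'\subseteq\mathbb R^l$ be definable with $\dim Y'<l$. Then there are positive numbers $z_1,\dots,z_l$ with $z_{i+1}\ge\Lambda z_i$ such that

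$$\prod_{i<l}[z_i/c,\,cz_i]\times[z_l/c,\infty)$$

misses $Y'$.

For $l=1$ the set $Y'$ is finite. For $l>1$ take a cell decomposition compatible with $Y'$, and apply the induction hypothesis to the union of the non-open cells of $\mathbb R^{l-1}$. The compact box $\prod_{i<l}[z_i/c,cz_i]$ is connected, so it lies in one open cell. Above this cell, $Y'$ consists of finitely many graphs of continuous functions. They are bounded on the box, so any large $z_l$ will do.

Now choose $c\ge2$ such that $2/c\le b_{ii}\le c/2$ and $|b_{ij}|\le c$ for all $b\in\mathcal K$, and put $\Lambda=dc^2$. Apply the claim to $Y'=\{(G,1/t):(G,t)\in Y\}$, listing the matrix entries from the last row to the first. Let $G$ have the entries $z_1,\dots,z_M$. For $b\in\mathcal K$ and $i\le j$,

$$(bG)_{ij}=b_{ii}G_{ij}+\sum_{i<i'\le j}b_{ii'}G_{i'j}.$$

The last sum has modulus at most $dcG_{ij}/\Lambda=G_{ij}/c$. Thus $(bG)_{ij}\in[G_{ij}/c,\,cG_{ij}]$, and we can take $t_0=c/z_{M+1}$. $\square$

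## 6 The least size of a tame dual

We can now prove the main result. If a dual has few variables, a single dual point must accept a large family of test maps. Translating such families back from infinity produces one-parameter groups, to which Proposition 5.1 applies. The idea of obtaining subgroups from definable sets at infinity is due to Peterzil and Steinhorn [15]; we do not need their theorem.

THEOREM 6.1 *Every valid tame separated dual has size at least $N-1$. If $d=1$, its size is at least $N$.*

Proof Choose $\Phi$ so that it maps $\operatorname{span}(e_1,\dots,e_{d-i})$ onto $E^i$ for each $i$. By Lemma 4.3 and the formula for the dimension of fibres,

$$\dim\mathcal B\ge d(n+1-d)+\min_\sigma\dim\mathcal B_\sigma.$$

Fix $\sigma$, and put $\nu=\dim\mathcal B_\sigma$ and $\mu=M+1-\nu$. Since $N=d(n+1-d)+M$, it suffices to prove

$$\mu\le\min\{2,d\}.\tag{6.1}$$

We may assume $\mu\ge1$.

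*Step 1: one variable is spent on the scale.* For $w\in\mathcal B_\sigma$ define

$$\delta(w)=\inf\{\|G\|: w\text{ accepts } a^{\sigma,G}\}.$$

If $\delta(w)=0$, then $w$ accepts the zero map, by upper semicontinuity. Lemma 4.1(c) would then make $\ell_\sigma$ vanish on $\mathcal A$, which is impossible. So $\delta$ is a positive definable function. Only finitely many of its level sets have dimension $\nu$. Choose $\bar t>0$ smaller than the corresponding values.

Let $\Omega$ be the set of $(G,t)\in\Gamma\times(0,\bar t)$ for which some $w\in\mathcal B_\sigma$ with $\delta(w)=t$ accepts $a^{\sigma,\theta G}$ for some $\theta>0$. Choose such a point $w(G,t)$ definably.

For every $G$ and $\theta$, some $w$ accepts $a^{\sigma,\theta G}$, and then $0<\delta(w)\le\theta\|G\|$. By o-minimality it follows that

$$\text{for each } G\in\Gamma,\quad (G,t)\in\Omega\ \text{ for all sufficiently small } t>0.\tag{6.2}$$

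*Step 2: directions along which $w$ is constant.* The map $w$ is of class $C^1$ on a definable open set $\Omega'\subseteq\Omega$ with $\dim(\Omega\setminus\Omega')\le M$. For fixed $t$ its values lie in a set of dimension at most $\nu-1$. Hence its derivative $D_Gw$ has rank at most $\nu-1$ on $\Omega'$, and the kernel has dimension at least $\mu$. We choose definably upper triangular matrices $T_1(G,t),\dots,T_\mu(G,t)$, orthonormal in $\mathbb R^M$, with

$$D_Gw(G,t)\,[\,T_i(G,t)\,G\,]=0\qquad\text{on }\Omega'.\tag{6.3}$$

*Step 3: passing to infinity.* For $l\ge2$ let $\mathcal K_l\subseteq\Gamma$ consist of the matrices with diagonal entries in $[1/l,l]$ and the other entries in $[-l,l]$. The map $(T_1,\dots,T_\mu)$ is bounded. So there is a cell decomposition of $\mathbb R^{M+1}$, compatible with $\Omega$ and $\Omega'$, such that on each cell in $\Omega'$ this map is continuous and has oscillation less than $1/l$.

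Apply Lemma 5.2 to the part of $\Gamma\times(0,\infty)$ covered by the non-open cells. We obtain $G_l$ and $t_l$ such that the connected set $\mathcal K_lG_l\times(0,t_l]$ lies in one open cell. By (6.2) this cell lies in $\Omega$. Being open, it lies in $\Omega'$.

After passing to a subsequence, we have

$$T_i(bG_l,t_l)\longrightarrow T_i^\infty\qquad(l\to\infty),$$

uniformly for $b$ in compact subsets of $\Gamma$, with constant orthonormal limits $T_i^\infty$. Their span $\mathcal H$ has dimension $\mu$.

*Step 4: for each $T\in\mathcal H$, the map $\Phi T\Phi^{-1}$ satisfies (5.1).* Otherwise there are $z\in\mathbb R^d$ and real numbers $s_j$ with

$$(\Phi\exp(s_jT)z)_j<0\qquad\text{for all } j\in I.$$

Write $T=\sum_ic_iT_i^\infty$ and consider the initial value problems

$$b'=\Big(\sum_ic_iT_i(bG_l,t_l)\Big)b,\qquad b(0)=\mathrm{Id}.$$

Their right-hand sides are continuous on $\mathcal K_l$ and converge to $Tb$, uniformly on compact sets. Fix a compact interval containing $0$ and all the $s_j$. By Peano's theorem and Gronwall's inequality, for large $l$ there are solutions $b_l$ on this interval, with values in $\mathcal K_l$, and they converge uniformly to $\exp(sT)$. Fix $l$ so large that

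$$(\Phi\, b_l(s_j)z)_j<0\qquad\text{for all } j\in I.\tag{6.4}$$

By (6.3), the point $w(b_l(s)G_l,t_l)$ does not depend on $s$. So one and the same dual point accepts all the maps

$$a^j=a^{\sigma,\ \theta_jb_l(s_j)G_l},\qquad j\in I,$$

with suitable $\theta_j>0$. The map $\ell_\sigma$ is onto and has a zero in $\operatorname{int}\mathcal A$. Hence there are $x\in\mathcal A$ and $\varepsilon>0$ with $\ell_\sigma(x)=\varepsilon G_l^{-1}z$. By (6.4), $a^j_j(x)<0$ for all $j\in I$, while the components with index greater than $d+1$ vanish. This contradicts Lemma 4.1(b).

*Step 5.* Each $T\in\mathcal H$ is upper triangular, so $\Phi T\Phi^{-1}$ preserves the flag $(E^i)$. By Proposition 5.1, $T$ is diagonalizable and has at most two distinct diagonal entries. A diagonalizable triangular matrix with zero diagonal is zero. So taking the diagonal is injective on $\mathcal H$, and $\mu\le d$.

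The vectors of $\mathbb R^d$ with at most two distinct entries form a finite union of subspaces of dimension at most two. A linear space contained in this union lies in one of them. Hence $\mu\le2$, and (6.1) is proved. $\square$

Combining Theorem 6.1 with Theorem 2.3 and Propositions 3.1 and 3.3, we arrive at the following conclusion.

THEOREM 6.2 *Let $(A_g)$ hold and let $\mathcal A$ be definable. The least size $s$ of a valid tame separated dual satisfies*

$$N-1\le s\le N.\tag{6.5}$$

*Moreover, $s=n+1$ if $m=2$, $s=2n$ if $m=3$, and $s=2$ if $n=1$.*

Example 6.1 Let $n=10$ and $m=100$, with definable constraints. The dual $(D_1)$ has $1200+k$ variables, and every valid dual of the form in Theorem 4.2 needs at least $1010$. The least size of a valid tame separated dual is $64$ or $65$. For countably tame duals it is $30$.

Remark 6.1

(a) Upper semicontinuity was used only in Step 1 of the proof of Theorem 6.1. Without it, take $\Omega=\Gamma\times(0,\infty)$ and choose definably a point $w(G,t)$ accepting $a^{\sigma,G}$. Steps 2–5 then apply with $\mu=M-\nu$, so the lower bound drops by only one.

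(b) The size counts real variables. The finite set $\mathcal Q_d$ depends only on $m$ and $d$, but it grows with them, and we make no claim about the cost of solving $(D^d_{QR})$. The lower bound holds however large such a finite set is.

(c) For $m\ge4$ and $n\ge2$ we have not decided which of the two values in (6.5) is the true one.
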